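\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Saturation-Aware Stochastic MPC: A Short Proof under a Moment Condition and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karam, Tacchi-B\'enard and Fiacchini proposed a tube-based predictive controller for stable linear systems with saturated inputs. They stated recursive feasibility, chance constraint satisfaction and a mean-square bound for all centered i.i.d.\ disturbances of known covariance. We show that the last two claims are false in this generality, and we give a short proof of a corrected theorem. Under their design conditions, the guarantees hold with exactly the original constants if the disturbance satisfies a fourth- and sixth-moment condition, which every centered Gaussian law does. With no added condition, they hold once the effective contraction rate is replaced by the global one, and a scalar example shows that the resulting mean-square bound is sharp. The error analysis consists of one identity for the saturation and one induction.
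\end{abstract}

\section{Introduction}

Stochastic Model Predictive Control (SMPC) allows state constraints to be violated with a small probability, but actuator limits admit no such tolerance. In a tube-based scheme, a nominal trajectory is planned inside constraints tightened by probabilistic reachable sets (PRS) of the error, and a fixed feedback acts on that error \cite{Hewing}. When the disturbance is unbounded, this feedback may saturate. The error then contracts at a fast rate $\lambda_L$ near the origin, and is only known to contract at a slower rate $\lambda$ elsewhere.

K\"ohler and Zeilinger \cite{KZ} obtain closed-loop guarantees under hard input constraints from a global contraction rate and a covariance bound. To benefit from the local rate, Karam, Tacchi-B\'enard and Fiacchini introduced an effective rate $\hat\lambda\in[\lambda_L,\lambda]$ in \cite{KTF25}, and built their Saturation-Aware SMPC (SA-SMPC) scheme on it in \cite{KTF}. Their main result, \cite[Props.~3--9]{KTF}, is that this scheme is recursively feasible, meets the chance constraints, and obeys a mean-square bound governed by $\hat\lambda$, given only the first two moments of the noise. Their later work \cite{KFT} uses higher moments to compute different, semialgebraic PRS by sum-of-squares programming. That a bounded restoring force calls for higher moments is known from Pemantle and Rosenthal \cite{PR}, and fourth moments are used for this reason in \cite{Ramponi}. We know of no argument for the effective rate other than the one in \cite{KTF25,KTF}.

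The purpose of this paper is a simpler proof of the main result of \cite{KTF}. That result cannot be proved under its stated hypotheses, because it is false. Our contributions are therefore the following.
\begin{enumerate}
\item A short, self-contained proof of a corrected statement, under the design conditions of \cite{KTF} (Theorem~\ref{th:main}). It has the original constants for Gaussian noise, and for symmetric noise obeying two moment bounds. It has a modified effective rate for any noise with a finite sixth moment, and the rate $\lambda$ when only the covariance is known.
\item A scalar example satisfying all hypotheses of \cite{KTF} in which, for suitable three-point noise laws, no admissible controller meets the chance constraint or the claimed mean-square bound (Proposition~\ref{prop:counter}). In this example, the covariance alone certifies no mean-square rate below $\lambda$.
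\end{enumerate}
We treat the implemented, nominal-cost scheme started from zero error. The nonconvex variant in the second appendix of \cite{KTF}, and ultimate bounds from nonzero initial errors, are not considered.

Section~\ref{sec:setup} states the assumptions, Section~\ref{sec:prs} bounds the error, and Section~\ref{sec:mpc} deduces the closed-loop guarantees. Section~\ref{sec:example} gives the counterexample and compares the two arguments.

\subsection{Notation}
We write $\NN_0$ for the nonnegative integers, $\NN_a^b=\{a,\dots,b\}$, and $\|y\|_M^2=y^\top My$ for $M\succeq0$. Row $j$ of $K$ is $K_j$, and $\Lambda_{\max}$ is the largest eigenvalue. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The initial state $x_0$ is fixed, and all probabilities are conditioned on it alone.

\section{Problem Formulation}\label{sec:setup}

The plant is
\begin{equation}\label{eq:plant}
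x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m .
\end{equation}
Given a polyhedron $\mathcal X$ and $\varepsilon\in(0,1)$, it must satisfy $\Pr\{x_k\in\mathcal X\}\ge1-\varepsilon$ and $u_k\in\mathcal U=[-1,1]^m$ at all times.

\begin{assumption}[Noise]\label{ass:noise}
The $w_k$ are independent copies of a vector $w$ with $\E[w]=0$ and $\E[ww^\top]=W\succ0$.
\end{assumption}

Split the state as $x=z+e$. The nominal part follows $z^+=Az+Bv$, where $v\in\mathcal V=[-v_{\rm ss},v_{\rm ss}]^m$ and $0\le v_{\rm ss}<1$. The applied input is $u=\varphi(v+Ke)$, where $\varphi$ clips each coordinate to $[-1,1]$. Thus $e^+=f(e,v)+w$, with
\[
f(e,v)=Ae+B\big(\varphi(v+Ke)-v\big).
\]

\begin{assumption}[Contraction]\label{ass:contr}
There are $P\succ0$ and $0\le\lambda_L\le\lambda<1$ such that
\[
(A+BK)^\top P(A+BK)\preceq\lambda_LP,\qquad (A+BDK)^\top P(A+BDK)\preceq\lambda P
\]
for every diagonal matrix $D$ with entries in $\{0,1\}$.
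\end{assumption}

Both assumptions are those of \cite{KTF}. Set
\[
\tau=\Tr(PW)=\E\|w\|_P^2,\qquad r_L=\frac{(1-v_{\rm ss})^2}{\max_jK_jP^{-1}K_j^\top}.
\]
(If $K=0$, take $\lambda=\lambda_L$ and any $r_L>0$.) The only further information that we use about the noise is the following number.

\begin{definition}[Moment Constant]\label{def:kappa}
A number $\kappa\in[1,\infty)$ is a moment constant of $w$ if, for all $y\in\R^n$ and with $s=\|y\|_P^2$,
\begin{equation}\label{eq:kappa}
\E\|y+w\|_P^4\le G(s):=s^2+6\kappa\tau s+3\kappa\tau^2,\qquad
\E\|y+w\|_P^6\le s^3+15\kappa\tau\,G(s).
\end{equation}
By convention, $\kappa=\infty$ is a moment constant of every $w$.
\end{definition}

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass:noise} hold. If $w$ is symmetric, $\E\|w\|_P^4\le3\tau^2$ and $\E\|w\|_P^6\le45\tau^3$, then $\kappa=1$ is a moment constant. This includes every Gaussian $w$. Any $w$ with a finite sixth moment has a finite moment constant.
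\end{lemma}

\begin{IEEEproof}
Write $\|y+w\|_P^2=s+\omega+c$, where $\omega=\|w\|_P^2$ and $c=2y^\top Pw$, so that $c^2\le4s\omega$. For symmetric $w$, terms that are odd in $c$ have zero mean. Hence
\begin{equation}\label{eq:expand}
\begin{aligned}
\E\|y+w\|_P^4&\le s^2+6s\,\E[\omega]+\E[\omega^2],\\
\E\|y+w\|_P^6&\le s^3+15s^2\,\E[\omega]+15s\,\E[\omega^2]+\E[\omega^3],
\end{aligned}
\end{equation}
which gives the first claim. For Gaussian $w$, the variable $\omega/\tau$ is a convex combination of squared standard normal variables, so Jensen's inequality gives $\E[\omega^2]\le3\tau^2$ and $\E[\omega^3]\le15\tau^3$. For general $w$, let $w'$ be an independent copy. By Jensen's inequality, replacing $w$ by the symmetric vector $w-w'$ can only increase the left sides of \eqref{eq:kappa}. Then \eqref{eq:expand} for $w-w'$ yields \eqref{eq:kappa} for large $\kappa$, coefficient by coefficient.
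\end{IEEEproof}

\section{Probabilistic Reachable Set Construction}\label{sec:prs}

We first bound the saturated map pointwise, and then propagate three moments of the error together.

\subsection{Convex Bounds on the Saturated Map}

Writing a saturated feedback as a convex combination of linear ones is a classical device \cite{HuLin}. Here we also keep track of the weight carried by the unsaturated feedback.

\begin{lemma}\label{lem:sat}
Let Assumption~\ref{ass:contr} hold, let $e\in\R^n$ and $v\in\mathcal V$, and put $V=\|e\|_P^2$ and $F=\|f(e,v)\|_P^2$. Then $F\le\lambda V$, and
\begin{align}
F&\le\lambda_LV+(\lambda-\lambda_L)\frac{4V^2}{27r_L},\label{eq:F1}\\
F^2&\le\lambda_L^2V^2+(\lambda^2-\lambda_L^2)\left(\frac{V^2}{3}+\frac{2V^3}{45r_L}\right).\label{eq:F2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $f(0,v)=0$, assume $e\ne0$ and let $\theta=\min\{1,\sqrt{r_L/V}\}$. The Cauchy--Schwarz inequality gives $|\theta K_je|\le1-v_{\rm ss}$ for each $j$, so $\varphi(v+\theta Ke)=v+\theta Ke$. Clipping is nondecreasing and $1$-Lipschitz, so $\varphi(v+Ke)-\varphi(v+\theta Ke)=(1-\theta)DKe$ for some diagonal $D$ with entries in $[0,1]$. Therefore
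\begin{equation}\label{eq:identity}
f(e,v)=\theta\,(A+BK)e+(1-\theta)\,(A+BDK)e.
\end{equation}
As $D$ is a convex combination of diagonal $\{0,1\}$-matrices, convexity of $\|\cdot\|_P^{2p}$ gives
\[
F^p\le\big(\lambda_L^p+(\lambda^p-\lambda_L^p)(1-\theta)\big)V^p,\qquad p=1,2.
\]
In particular $F\le\lambda V$. Now $1-\theta=\max\{0,1-a^{-1/2}\}$ with $a=V/r_L$. The concave function $1-a^{-1/2}$ lies below its tangents at $a=9/4$ and $a=81/16$, which are nonnegative for $a\ge0$. Thus
\[
1-\theta\le\tfrac{4}{27}a,\qquad 1-\theta\le\tfrac13+\tfrac{32}{729}a\le\tfrac13+\tfrac{2}{45}a .
\]
Use the first bound for $p=1$ and the second for $p=2$.
\end{IEEEproof}

\begin{remark}\label{rem:embedding}
With $\theta=0$, the derivation of \eqref{eq:identity} needs only $\|v\|_\infty\le1$. It places $f(e,v)$ in the convex hull of the points $(A+BDK)e$, where $D$ ranges over the diagonal $\{0,1\}$-matrices. This proves the embedding theorem \cite[Thm.~2]{KTF} in full, without support functions.
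\end{remark}

\subsection{PRS Synthesis at the Effective Rate}

\begin{definition}[Effective Rate]\label{def:rate}
Let $\kappa\in[1,\infty]$. If $\lambda_L<\lambda$ and $\kappa\tau<(1-\lambda)r_L$, let $\hat\lambda_\kappa$ be the solution $\mu\in(\lambda_L,\lambda)$ of
\begin{equation}\label{eq:rate}
\mu=\lambda_L+(\lambda-\lambda_L)\frac{\kappa\tau}{(1-\mu)r_L}.
\end{equation}
Otherwise, let $\hat\lambda_\kappa=\lambda$.
\end{definition}

The solution exists and is unique, because the left side minus the right side is concave in $\mu$, negative at $\lambda_L$ and positive at $\lambda$. The rate $\hat\lambda_1$ is exactly the rate $\hat\lambda$ of \cite{KTF}, while $\hat\lambda_\infty=\lambda$. For $t\in\NN_0\cup\{\infty\}$, define
\[
\beta_t=\tau\sum_{0\le j<t}\hat\lambda_\kappa^{\,j},\qquad
\mathcal R_t^\varepsilon=\big\{e\in\R^n:\ \|e\|_P^2\le\beta_t/\varepsilon\big\}.
\]
Then $\beta_{t+1}=\hat\lambda_\kappa\beta_t+\tau$, and $\beta_t$ is nondecreasing with limit $\beta_\infty=\tau/(1-\hat\lambda_\kappa)$.

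The next statement allows the error to be shrunk at every step, so that it applies to predicted and closed-loop errors alike.

\begin{proposition}[Error Bound]\label{prop:error}
Let Assumptions~\ref{ass:noise} and~\ref{ass:contr} hold, and let $\kappa\in[1,\infty]$ be a moment constant of $w$. Suppose that
\begin{equation}\label{eq:process}
e_0=0,\qquad e_{t+1}=\xi_{t+1}\big(f(e_t,v_t)+w_t\big),
\end{equation}
where $v_t\in\mathcal V$ and $\xi_t\in[0,1]$ are measurable functions of $w_0,\dots,w_{t-1}$. Then, for all $t\in\NN_0$,
\[
\E\|e_t\|_P^2\le\beta_t,\qquad \Pr\{e_t\in\mathcal R_t^\varepsilon\}\ge1-\varepsilon .
\]
\end{proposition}

\begin{IEEEproof}
The second claim is trivial for $t=0$, and otherwise follows from the first by Markov's inequality. Write $\mu=\hat\lambda_\kappa$, $V_t=\|e_t\|_P^2$ and $F_t=\|f(e_t,v_t)\|_P^2$. We have $V_{t+1}\le\|f(e_t,v_t)+w_t\|_P^2$, and $w_t$ is centered and independent of $f(e_t,v_t)$. Hence $\E[V_{t+1}]\le\E[F_t]+\tau$. If $\mu=\lambda$, the bound $F_t\le\lambda V_t$ finishes the proof.

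Otherwise $\lambda>0$ and $\kappa\tau<(1-\lambda)r_L$, and by independence \eqref{eq:kappa} may be applied with $y=f(e_t,v_t)$. Put $q_t=\frac{27}{4}\kappa\beta_t^2$. We show by induction that
\begin{equation}\label{eq:induction}
\E[V_t]\le\beta_t,\qquad \E[V_t^2]\le q_t,\qquad \lambda\,\E[V_t^3]\le5r_Lq_t .
\end{equation}
All terms vanish at $t=0$. Assume \eqref{eq:induction} at time $t$.

\emph{First bound.} By \eqref{eq:F1}, $\beta_t\le\tau/(1-\mu)$ and \eqref{eq:rate},
\begin{equation}\label{eq:EF}
\E[F_t]\le\Big(\lambda_L+(\lambda-\lambda_L)\frac{\kappa\beta_t}{r_L}\Big)\beta_t\le\mu\beta_t .
\end{equation}
Thus $\E[V_{t+1}]\le\mu\beta_t+\tau=\beta_{t+1}$.

\emph{Second bound.} By \eqref{eq:F2} and $\lambda^2-\lambda_L^2\le(\lambda^2-\lambda_L^2)/\lambda\le1-\lambda_L^2$,
\[
\E[F_t^2]\le\Big(\lambda_L^2+(\lambda^2-\lambda_L^2)\big(\tfrac13+\tfrac{2}{9\lambda}\big)\Big)q_t
\le\big(\tfrac59+\tfrac49\lambda_L^2\big)q_t\le\tfrac59q_t+3\kappa\mu^2\beta_t^2 .
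\]
Together with \eqref{eq:kappa} and \eqref{eq:EF}, this completes a square:
\begin{equation}\label{eq:EG}
\E[V_{t+1}^2]\le\E[G(F_t)]\le\tfrac59q_t+3\kappa(\mu\beta_t+\tau)^2=\tfrac59q_t+\tfrac49q_{t+1}\le q_{t+1}.
\end{equation}

\emph{Third bound.} By \eqref{eq:kappa}, $F_t\le\lambda V_t$, \eqref{eq:EG} and $\kappa\tau<(1-\lambda)r_L$,
\[
\lambda\,\E[V_{t+1}^3]\le\lambda^4\,\E[V_t^3]+15\lambda\kappa\tau\,q_{t+1}
\le5r_Lq_{t+1}\big(\lambda^3+3\lambda(1-\lambda)\big).
\]
The last factor equals $1-(1-\lambda)^3\le1$, which closes the induction.
\end{IEEEproof}

\section{Saturation-Aware Stochastic MPC}\label{sec:mpc}

\subsection{Cost Function and State Initialization}

We recall the controller of \cite{KTF}, tightened here with the rate $\hat\lambda_\kappa$. Let $\ell(z,v)=\|z\|_Q^2+\|v\|_R^2$ with $Q\succeq0$ and $R\succ0$. Fix a horizon $N\ge1$ and deterministic weights $\rho_k>0$. At time $k$, solve
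\begin{equation}\label{eq:mpc}
\begin{aligned}
\mathcal J_k^*=\min\quad&\sum_{i=0}^{N-1}\ell(z_{i|k},v_{i|k})+\|z_{N|k}\|_S^2+\rho_k\xi_k^2\\
\text{s.t.}\quad&z_{0|k}=(1-\xi_k)x_k+\xi_kz_{1|k-1},\qquad\xi_k\in[0,1],\\
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\quad v_{i|k}\in\mathcal V,\quad z_{i|k}\in\mathcal X\ominus\mathcal R^\varepsilon_{k+i},\quad i\in\NN_0^{N-1},\\
&z_{N|k}\in\mathcal Z_f,
\end{aligned}
\end{equation}
where $z_{1|-1}=x_0$. The interpolated initial state is due to \cite{KZinterp,SA}. As in \cite{KTF}, a minimizer is understood to exist whenever the problem is feasible, which is automatic for closed $\mathcal Z_f$, and to be selected measurably. From now on, $z_{i|k}$, $v_{i|k}$ and $\xi_k$ denote this minimizer.

The applied input is $u_k=\varphi(v_{0|k}+K(x_k-z_{0|k}))$. The predicted states are $x_{0|k}=x_k$ and
\[
x_{i+1|k}=Ax_{i|k}+B\varphi\big(v_{i|k}+K(x_{i|k}-z_{i|k})\big)+w_{k+i}.
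\]

\begin{assumption}[Terminal Design and Initial Feasibility]\label{ass:design}
Problem \eqref{eq:mpc} is feasible at $k=0$. Moreover, $S\succ0$, and there is a gain $K_f$ such that, with $A_f=A+BK_f$,
\[
A_f^\top SA_f-S\preceq-Q-K_f^\top RK_f,\qquad
A_f\mathcal Z_f\subseteq\mathcal Z_f\subseteq\mathcal X\ominus\mathcal R_\infty^\varepsilon,\qquad
K_f\mathcal Z_f\subseteq\mathcal V .
\]
\end{assumption}

\subsection{Closed-Loop Properties}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:design} hold, and let the number $\kappa\in[1,\infty]$ used in the tightening be a moment constant of $w$.
\begin{enumerate}
\item[(a)] For every noise realization and all $k\in\NN_0$, problem \eqref{eq:mpc} is feasible, $u_k\in\mathcal U$, and
\begin{equation}\label{eq:decrease}
\mathcal J_{k+1}^*\le\mathcal J_k^*-\ell(z_{0|k},v_{0|k})+\rho_{k+1}.
\end{equation}
\item[(b)] For all $k\in\NN_0$ and $i\in\NN_0^{N-1}$, with $\mathcal X_f=\mathcal Z_f\oplus\mathcal R_\infty^\varepsilon\subseteq\mathcal X$,
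\[
\Pr\{x_{i|k}\in\mathcal X\}\ge1-\varepsilon,\qquad\Pr\{x_{N|k}\in\mathcal X_f\}\ge1-\varepsilon .
\]
In particular, $\Pr\{x_k\in\mathcal X\}\ge1-\varepsilon$.
\item[(c)] If $\sum_k\rho_k<\infty$, then $\|z_{0|k}\|_Q\to0$ and $v_{0|k}\to0$ for every realization, and
\begin{equation}\label{eq:ms}
\limsup_{k\to\infty}\E\|x_k\|_Q^2\le\Lambda_{\max}\big(P^{-1/2}QP^{-1/2}\big)\frac{\Tr(PW)}{1-\hat\lambda_\kappa}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) This is the standard shift argument \cite{Mayne}, as used in \cite{KTF}. At time $k+1$, choose the interpolation variable equal to $1$ and the inputs $v_{1|k},\dots,v_{N-1|k},K_fz_{N|k}$. The nominal states are then $z_{1|k},\dots,z_{N|k},A_fz_{N|k}$. This candidate is feasible, by Assumption~\ref{ass:design} and $\mathcal R_{k+N}^\varepsilon\subseteq\mathcal R_\infty^\varepsilon$. By the inequality for $S$, its cost is at most the right side of \eqref{eq:decrease}. Finally, $\varphi$ takes values in $\mathcal U$.

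(b) The initialization gives $x_{t+1}-z_{0|t+1}=\xi_{t+1}(x_{t+1}-z_{1|t})$. Hence, with $e_{i|k}=x_{i|k}-z_{i|k}$, the sequence
\[
e_{0|0},\ e_{0|1},\ \dots,\ e_{0|k},\ e_{1|k},\ \dots,\ e_{N|k}
\]
is an initial segment of a process of the form \eqref{eq:process}, with shrinking factor $1$ after time $k$. Proposition~\ref{prop:error} gives $\E\|e_{i|k}\|_P^2\le\beta_{k+i}$ and $\Pr\{e_{i|k}\in\mathcal R_{k+i}^\varepsilon\}\ge1-\varepsilon$. The constraints on $z_{i|k}$ now yield (b).

(c) Summing \eqref{eq:decrease} bounds $\sum_k\ell(z_{0|k},v_{0|k})$ by the deterministic constant $\mathcal J_0^*+\sum_{k\ge1}\rho_k$. The terms of this series therefore tend to zero both pathwise and in expectation. With $\Lambda=\Lambda_{\max}(P^{-1/2}QP^{-1/2})$ we have $Q\preceq\Lambda P$, so Minkowski's inequality gives
\[
\big(\E\|x_k\|_Q^2\big)^{1/2}\le\big(\E\|z_{0|k}\|_Q^2\big)^{1/2}+(\Lambda\beta_\infty)^{1/2}.
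\]
Letting $k\to\infty$ proves \eqref{eq:ms}.
\end{IEEEproof}

\begin{remark}
For $\kappa=1$, the controller, the sets and the constants are those of \cite{KTF}. By Lemma~\ref{lem:noise}, this case covers Gaussian noise, which is the noise used in the numerical study of \cite{KTF}. No added hypothesis is needed when $\hat\lambda_1=\lambda$, since $\kappa=\infty$ then gives the same rate. We read the limit in \cite[Prop.~9]{KTF} as an upper limit. The convergence $z_{0|k}\to0$ of \cite[Prop.~8]{KTF} follows from (c) when $Q\succ0$, a condition also used in the proof given there.
\end{remark}

\section{Numerical Counterexample}\label{sec:example}

This section shows that the rate $\hat\lambda_1$ cannot be used under Assumptions~\ref{ass:noise}--\ref{ass:design} alone. No simulation is involved.

\subsection{Setup and Offline Design}

Take $n=m=1$, $x_0=0$, and
\[
A=0.9,\quad B=1,\quad K=-0.9,\quad P=Q=R=1,\quad v_{\rm ss}=0.1 .
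\]
For a parameter $M\ge1$, put $p=1/(9M^2)$. Let $w$ take each of the values $\pm M$ with probability $p/2$, and the value $0$ otherwise. For every $M$, Assumptions~\ref{ass:noise} and~\ref{ass:contr} hold with
\[
\tau=W=\tfrac19,\qquad\lambda=0.81,\qquad\lambda_L=0,\qquad r_L=1 .
\]
Since $\tau<(1-\lambda)r_L$, equation \eqref{eq:rate} with $\kappa=1$ applies and reads $\mu(1-\mu)=0.09$. The design of \cite{KTF} therefore uses $\hat\lambda_1=0.1$ and $\beta_\infty=10/81$.

Let $\varepsilon=10^{-3}$, so that $\mathcal R_\infty^\varepsilon=[-100/9,\,100/9]$. Take any horizon, any positive summable weights $\rho_k$, and
\[
\mathcal X=[-11.25,\,11.25],\qquad\mathcal Z_f=[-0.1,\,0.1],\qquad K_f=0,\qquad S=6 .
\]
Assumption~\ref{ass:design} holds, because $0.81S-S\le-1$, $0.1+100/9<11.25$, and the zero trajectory is feasible at $k=0$. According to \cite[Props.~6 and~9]{KTF}, the closed loop should then satisfy $\Pr\{x_2\notin\mathcal X\}\le\varepsilon$ and $\limsup_k\E[x_k^2]\le10/81$.

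\begin{proposition}\label{prop:counter}
In this example, the following hold for every control policy with $|u_k|\le1$.
\begin{enumerate}
\item[(a)] If $M=44/3$, then $\Pr\{x_2\notin\mathcal X\}>\varepsilon$.
\item[(b)] For every $M\ge1$,
\[
\liminf_{k\to\infty}\E[x_k^2]\ge\tau\left(\frac1{1-\lambda}-\frac{200}{M}\right),
\]
and the right side exceeds $10/81$ when $M\ge50$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) We have $x_2=0.9w_0+w_1+0.9u_0+u_1$. If exactly one of $w_0$ and $w_1$ is nonzero, then $|x_2|\ge0.9M-1.9=11.3$. Since $p=1/1936$, this event has probability $2p(1-p)>1.03\cdot10^{-3}$.

(b) Let $y_k=\sum_{j<k}0.9^jw_{k-1-j}$. The input bound gives $|x_k-y_k|\le10$, and hence $x_k^2\ge y_k^2-20|y_k|$. Moreover, $\E[y_k^2]\to\tau/(1-\lambda)$ and $\E|y_k|\le10\,\E|w|=10\tau/M$. The last claim follows from $100/19-4>10/9$.
\end{IEEEproof}

Letting $M\to\infty$ in (b) shows that, in this example, the bound \eqref{eq:ms} with $\kappa=\infty$ is the best one valid for all noise laws of the given variance.

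\subsection{Comparison and Discussion}

The error in \cite{KTF} lies in the proof of its Proposition~2, and the same step appears in \cite{KTF25}. With $V=\|e\|_P^2$, that proof conditions on whether $V\le r_L$, but then bounds both conditional expectations using the unconditional mean of $V$. This replaces $\E[V\mathbf 1_{\{V>r_L\}}]$ by $\E[V]\Pr\{V>r_L\}$, which is a lower bound for it and not an upper bound. In the example, saturation is rare, yet it occurs on the events that carry almost all of the second moment.

The route taken in \cite{KTF} passes through support functions, separate global and local estimates, a quadratic recursion, a case analysis over candidate rates, and a further induction for the closed loop. Here, identity \eqref{eq:identity} gives both contraction estimates at once, and the single induction \eqref{eq:induction} does the rest. Its two higher moments take the place of the invalid step. When $\hat\lambda_\kappa=\lambda$, only the first paragraph of the proof of Proposition~\ref{prop:error} is needed.

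\section{Conclusion}

The effective-rate guarantees of SA-SMPC do not follow from the noise covariance alone. Under the original design conditions, they hold with the original constants when $\kappa=1$ is a moment constant, and in particular for Gaussian noise. The same short proof gives the rate $\hat\lambda_\kappa$ for noise with a finite sixth moment, and the rate $\lambda$ for any noise of finite variance. We do not claim that \eqref{eq:kappa} is the weakest sufficient condition, and we leave open whether a fourth-moment bound alone yields the original constants.

\begin{thebibliography}{99}
\bibitem{Hewing} L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119, 2020.
\bibitem{KZ} J.~K\"ohler and M.~N. Zeilinger, ``Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise,'' arXiv:2407.13257, 2024.
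\bibitem{KTF25} C.~Karam, M.~Tacchi-B\'enard, and M.~Fiacchini, ``Probabilistic reachable set estimation for saturated systems with unbounded additive disturbances,'' arXiv:2504.03443, 2025.
\bibitem{KTF} C.~Karam, M.~Tacchi-B\'enard, and M.~Fiacchini, ``A stochastic tube-based MPC framework with hard input constraints,'' arXiv:2602.19867, 2026.
\bibitem{KFT} C.~Karam, M.~Fiacchini, and M.~Tacchi-B\'enard, ``Beyond ellipsoids: Semialgebraic tightening for chance constraints under actuator saturation,'' arXiv:2607.19639, 2026.
\bibitem{PR} R.~Pemantle and J.~S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Process. Appl.}, vol.~82, pp.~143--155, 1999.
\bibitem{Ramponi} F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem, and J.~Lygeros, ``Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~10, 2010.
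\bibitem{HuLin} T.~Hu and Z.~Lin, \emph{Control Systems with Actuator Saturation: Analysis and Design}. Birkh\"auser, 2001.
\bibitem{KZinterp} J.~K\"ohler and M.~N. Zeilinger, ``Recursively feasible stochastic predictive control using an interpolating initial state constraint,'' arXiv:2203.01073, 2022.
\bibitem{SA} H.~Schl\"uter and F.~Allg\"ower, ``Stochastic model predictive control using initial state optimization,'' \emph{IFAC-PapersOnLine}, vol.~55, no.~30, 2022.
\bibitem{Mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6, pp.~789--814, 2000.
\end{thebibliography}

\end{document}
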